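# A Sample Complexity Dichotomy for Multi-class Support Vector Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class support vector machines (SVMs) built on absolute margins, such as one-vs-all and the machine of Lee, Lin, & Wahba, can fail in low-dimensional feature spaces. Experiments suggest that a rich and well-tuned kernel removes this defect. We prove that it does not.

We determine how many examples a machine needs, given the best kernel and regularization parameter, to learn all problems with $d\ge3$ classes that are linearly separable with margin $\gamma$. For convex, symmetric large-margin losses under the sum-to-zero constraint there are exactly two cases. If the loss is a non-increasing function of the relative margins, the answer is $\Theta(\gamma^{-2})$. For every other such loss, and for one-vs-all, it is $\gamma^{-\Theta(\log(1/\gamma))}$. For absolute margins it also grows exponentially with $d$.

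The lower bounds concern the classification error of the exact SVM solution. They hold with and without offset. For the standard kernels, a single noise-free problem defeats all hyperparameter settings at once.

**Keywords:** support vector machines, multi-class classification, one-vs-all, sample complexity

## 1. Introduction

The binary SVM has many extensions to multiple classes. Doğan, Glasmachers, and Igel (2016) sorted them by margin concept. The machines of Weston and Watkins (1999, WW) and Crammer and Singer (2002, CS) use *relative* margins, which compare the score of the correct class to the other scores. One-vs-all (OVA) and the machines of Lee et al. (2004, LLW) and Liu and Yuan (2011, RM) use *absolute* margins, which compare each score to a fixed threshold.

Theoretical comparisons have concentrated on Fisher consistency (Tewari and Bartlett, 2007), which favors LLW over WW and CS. Doğan et al. found that accuracy follows the margin concept more closely than it follows consistency, and they noted that the known generalization bounds do not rank the machines. In their experiments absolute margins broke down with linear kernels but were competitive with Gaussian kernels. The latter finding agrees with the thesis of Rifkin and Klautau (2004) that well-tuned OVA is as accurate as any all-in-one machine. It is therefore natural to think that the margin concept matters only when the feature space is too small.

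We show that it matters for every kernel. Fix $d\ge3$ and consider the problems that a linear classifier separates with margin $\gamma$. Relative margin machines learn them from $\Theta(\gamma^{-2})$ examples. All other sum-to-zero machines, and OVA, need $\gamma^{-\Theta(\log(1/\gamma))}$ examples with the best uniformly continuous kernel (Theorem 10). Absolute margin machines need $\gamma^{-\Omega(d+\log(1/\gamma))}$ examples as long as $d$ is at most a small power of $1/\gamma$ (Theorem 11).

Earlier separations concern fixed function classes or questions of representation. Daniely et al. (2012) compare the hypothesis classes of linear multi-class methods. Long and Servedio (2013) show that consistent losses can fail on realizable problems when the function class is restricted. A class region is an intersection of halfspaces, and polynomials that represent such sets by their sign must have high degree (Minsky and Papert, 1969; O'Donnell and Servedio, 2010; Sherstov, 2013). In the other direction, Klivans and Servedio (2008) and Beygelzimer et al. (2019) construct kernels that separate each class from the rest with a very small margin. These results do not bound the error of a trained kernel machine from below. Its arg max can be correct even if no absolute margin is met, and it can generalize despite a huge norm. Kamath et al. (2020) discuss why 0-1 lower bounds for kernel methods are hard to obtain.

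Closest in method is the work of Daniely et al. (2014) on *agnostic binary* classification. They symmetrize the kernel, place two nearby points with different labels and unequal masses, and add label noise that forces low-degree polynomials to be flat there. We adopt this outline. Our problems have no label noise, so flatness has to come from the geometry of the loss. We also cover the regimes in which the machine interpolates the sample or acts as a kernel density estimator.

Section 2 defines the machines and their sample complexity. Section 3 constructs the hard problems and analyzes the SVM solutions on them. Section 4 adds upper bounds and derives the main theorems.

## 2. A Framework for Comparing Margin Concepts

Let $X$ be the unit sphere of a separable, infinite-dimensional real Hilbert space, and let $Y=\{1,\dots,d\}$ with $d\ge3$. Scores lie in $V=\{u\in\mathbb R^d:\sum_cu_c=0\}$. The only exception is OVA, for which $V=\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm.

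A *machine* consists of a loss $L:V\times Y\to[0,\infty)$ and the decision whether to use an offset. Given a kernel $k$, a parameter $C>0$, and $\ell$ i.i.d. examples, it minimizes

$$J(f)=\tfrac12\|f\|^2+C\sum_{i=1}^\ell L(f(x_i),y_i)$$

over $V$-valued functions $f$ and predicts $\arg\max_cf_c(x)$. Here $\|f\|^2$ is the sum of the squared reproducing kernel norms of the components, with the offset $b\in V$ left out. Without offset, $b=0$. Every solution has the form

$$f=b+\sum_i\alpha_ik(x_i,\cdot),\qquad \alpha_i\in-C\,\partial L(f(x_i),y_i),$$

where subgradients are taken in $V$.

### 2.1 Large-margin Losses

Let $o_y=e_y-\frac1d(1,\dots,1)$.

**Definition 1 (large-margin loss)** *A loss is a* large-margin loss *with constant $B\ge d$ if the following hold.*

1. *It is convex in $u$ and invariant under renaming the classes.*
2. *$L(u,y)\ge1/B$ whenever $u_y-u_c\le1/B$ for some $c\neq y$.*
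3. *$L(u,y)=0$ whenever $|u-s\,o_y|\le s/B$ for some $s\ge B$.*
4. *Every $g\in\partial L(u,y)$ satisfies $|g|^2\le B(1+L(u,y))$.*

All losses below are assumed to be of this kind. The losses in Table 1 qualify with $B=d^2$. Their squared hinge and Huber variants on the sum-to-zero space qualify as well. The table contains eight of the nine machines compared by Doğan et al. The ninth, maximum margin regression, violates property 2.

| machine | loss | margin concept |
|---|---|---|
| WW, CS | sum, resp. maximum, of $[1-(u_y-u_c)/2]_+$ over $c\ne y$ | relative |
| LLW, AMO | sum, resp. maximum, of $[1+u_c]_+$ over $c\ne y$ | absolute |
| ATS, ATM | as LLW and AMO, with the further term $[1-u_y]_+$ | absolute |
| RM | $\frac12[d-1-u_y]_++\frac12\sum_{c\ne y}[1+u_c]_+$ | absolute |
| OVA | as ATS, on $V=\mathbb R^d$ | absolute |

Table 1: Standard machines, with $[t]_+=\max\{0,t\}$.

We collect some elementary facts. Put $v_y=Bo_y$, so that $L(v_y,y)=0$. By property 4 the function $\sqrt{1+L}$ is Lipschitz, and therefore $L(u,y)\le3B^3$ for $|u|\le B$.

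Let $\mathcal K_y$ be the cone of directions along which $L(\cdot,y)$ never increases. It contains $o_y$. Every $w\in\mathcal K_y$ satisfies $w_y\ge w_c$ for all $c$, by property 2 applied on the ray $v_y+sw$.

For $a\in-\partial L(u,y)$ and $c,c'\ne y$ we have

$$\langle a,v_y-u\rangle\ge L(u,y),\qquad (a_c-a_{c'})(u_c-u_{c'})\le0. \tag{1}$$

These are the subgradient inequalities at $v_y$ and at the vector $u$ with the entries $c$ and $c'$ exchanged.

Moreover, $a_y\ge0$, and the other entries of $a$ have a mean $\bar a\le0$. This follows from $\langle a,o_y\rangle\ge0$ on the sum-to-zero space, and it is immediate for OVA. Let $\operatorname{osc}(a)=\max_{c,c'\ne y}|a_c-a_{c'}|$. Since $|a|_\infty\le a_y-\bar a+\operatorname{osc}(a)$, we obtain

$$a_y-a_c\ge|a|_\infty-2\operatorname{osc}(a)\qquad(c\ne y). \tag{2}$$

The same holds for non-negative combinations of such vectors with a common label $y$.

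Finally, define the smoothed loss $\tilde L(u,y)=\min_{e\in V}\{L(u+e,y)+|e|^2\}$. It satisfies

$$\tilde L(u+e,y)\le2\tilde L(u,y)+2|e|^2,\qquad \tilde L(u,1)\ge\frac1{8B^2}\ \text{ if }\ u_1-u_2\le\frac1{2B}. \tag{3}$$

An affine minorant of $L$ with slope $g$ becomes a minorant of $\tilde L$ after subtracting $|g|^2/4$.

### 2.2 Margin Concepts

The relative margins $u_y-u_c$, $c\neq y$, are coordinates on the sum-to-zero space. Every loss on this space is thus a function of them. What distinguishes the losses is monotonicity.

**Definition 2 (relative and absolute losses)** *A loss on the sum-to-zero space is* relative *if it is non-increasing in each relative margin, that is, if $-o_c\in\mathcal K_y$ for all $c\ne y$. All other losses, including OVA, are* non-relative. *A loss is* absolute *if $L(u,y)\ge\max\{-u_y,u_c\}/B$ for all $u$ and all $c\ne y$.*

### 2.3 Sample Complexity

A distribution on $X\times Y$ is a *problem with margin $\gamma$* if there are vectors $w_1,\dots,w_d$ with $\sum_c\|w_c\|^2\le1$ such that, almost surely, $\langle w_y-w_c,x\rangle\ge\gamma$ for all $c\ne y$.

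A kernel is *admissible* if it is bounded and uniformly continuous on $X\times X$. For machines without offset we also require $\inf_xk(x,x)>0$.

A *dot-product kernel* has the form $\kappa(\langle x,x'\rangle)$, where $\kappa$ is a power series with non-negative, summable coefficients. By Schoenberg (1942), these are exactly the continuous functions of $\langle x,x'\rangle$ that are positive definite on spheres of every dimension. On $X$ they include the linear, polynomial, Gaussian, and Laplace kernels.

**Definition 3 (sample complexity)** *The* sample complexity $n(\gamma,\delta)$ *of a machine is the least $\ell$ for which some admissible kernel and some $C$ give expected classification error at most $\delta$ on every problem with margin $\gamma$.*

The kernel and $C$ may depend on $\ell$, $\gamma$, $\delta$, and the machine. Our bounds do not depend on how ties between solutions or between scores are resolved.

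Every learning method needs

$$n(\gamma,\delta)>\frac1{2\gamma^2}\qquad\text{for }\delta<\tfrac14. \tag{4}$$

Indeed, every labeling of $2\ell$ orthonormal points by the classes 1 and 2 has margin $1/\sqrt{2\ell}$. Under the uniform distribution, a sample of size $\ell$ misses at least half of these points.

## 3. Hard Problems for Non-relative Margins

We first find labeled point sets on which low-degree polynomials with moderate loss cannot tell two points apart. We then embed these sets so that no kernel can make use of high degrees.

### 3.1 Obstacles

**Definition 4 (obstacle)** *Let $Z$ be a finite subset of a Euclidean unit ball, with labels $y(z)$ among which every class occurs. Suppose that $Z$ contains the origin with label 1 and a point $z^*$ with label 2. We call $Z$ a* $(D,\eta)$-obstacle *if every $V$-valued polynomial $P$ of degree at most $D$ satisfies*

$$\big|(P_1-P_2)(z^*)-(P_1-P_2)(0)\big|\le\eta\Big(1+\max_{z\in Z}\tilde L(P(z),y(z))\Big).$$

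*It has* margin $\gamma_0$ *if there are affine scores $s_1,\dots,s_d$, with squared coefficients summing to at most one, such that $s_{y(z)}(z)-s_c(z)\ge\gamma_0$ for all $z\in Z$ and $c\ne y(z)$.*

In the constructions we use a ball of radius $R\ge1$ and scores with coefficient norm $W$ that win by at least one. Rescaling gives margin at least $1/(RW)$.

**Lemma 5** *Let $D\ge1$ be an integer and let $\Lambda\ge1$.*

*(a) If $L$ is non-relative, there is a $(D,A/\Lambda)$-obstacle with at most $(AD)^d$ points and margin $1/(\Lambda A^D)$. Here $A$ depends only on $L$.*

*(b) If $L$ is absolute, there is a $(D,8B/\Lambda)$-obstacle with at most $AD^2+d$ points and margin $1/(d\Lambda A^D)$. Here $A$ is a universal constant.*

**Proof** For OVA, (a) follows from (b). In (a) we may therefore assume the sum-to-zero constraint.

*The point set.* Use coordinates $t_2,\dots,t_d$ and the scores $s_1=1$ and $s_c=2t_c$ for $c\geq2$. Put $m=d$ in (a) and $m=3$ in (b). Let $p=m-1$ and $N=3^{p+1}pD$, and let $Q\ge2$ be a constant chosen below.

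The set $Z$ consists of the origin, the coordinate unit vectors, and all points with

$$t_c=\pm\Lambda Q^{(c-2)N+i_c}\quad(2\le c\le m),\qquad t_c=0\quad(c>m),$$

where $i=(i_2,\dots,i_m)\in\{1,\dots,N\}^p$. We call $i$ a *cell*. The magnitudes increase with $c\le m$. Hence the label of such a point is the largest $c$ with $t_c>0$, or 1 if there is none. Let $z^*$ be the unit vector of the coordinate $t_2$. The bounds on size and margin are immediate.

*One monomial dominates in some cell.* Consider a non-zero scalar or vector-valued polynomial of degree at most $D$. The norm of each of its terms is constant on the $2^p$ points of a cell. Call the largest term *dominant*, breaking ties by a fixed order.

Increasing $i_c$ by one multiplies each term by $Q$ raised to its exponent of $t_c$. If the dominant term changes in this step, its exponent of $t_c$ must strictly increase. So there are at most $D$ changes along each axis-parallel line of cells, and at most $pDN^{p-1}$ in total. The grid splits into $(N/3)^p=3pDN^{p-1}$ cubes of side three. In one of them the dominant term is the same everywhere.

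Let $\pm v$ be the values of this term in the central cell of that cube. Take another term, with exponent vector differing by $j\in\mathbb Z^p$. Comparing the two terms in the neighboring cell in direction $\operatorname{sign}(j)$ shows that the other term has norm at most $Q^{-|j|_1}|v|$ in the central cell. Summing over $j\neq0$, the norms of all other terms add up to at most

$$\Big(\Big(\frac{Q+1}{Q-1}\Big)^p-1\Big)|v|\le\theta|v|,$$

for any prescribed $\theta\in(0,1]$, once $Q$ is large enough. Since $|t_2|\ge\Lambda$ in the cell, the polynomial changes by at most $2|v|/\Lambda$ between $0$ and $z^*$. It remains to bound $|v|$.

There are two possibilities in the central cell.

- (i) The dominant term is even in each of $t_2,\dots,t_{m-1}$. Then it has one value, say $v$, at all points with $t_m<0$. These points carry all labels $1,\dots,m-1$.
- (ii) It is odd in one of these variables. Then it takes both values $v$ and $-v$ at points with $t_m>0$. These points have label $m$.

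*Part (a).* A non-zero vector in $\mathcal K_1\cap\dots\cap\mathcal K_{d-1}$ has $d-1$ equal maximal entries, so it is a positive multiple of $-o_d$. By symmetry, $L$ would then be relative. The intersection is thus $\{0\}$. We also have $\mathcal K_d\cap-\mathcal K_d=\{0\}$.

If $w\notin\mathcal K_c$, then $L(\cdot,c)$ has an affine minorant that increases along $w$, and so does $\tilde L(\cdot,c)$. By compactness of the unit sphere, finitely many such minorants serve for all directions. Hence there is a $\theta\in(0,1]$, depending only on $L$, with the following property. In either case (i) or (ii), one of the listed values $v'\in\{v,-v\}$ and its label $c$ satisfy

$$\tilde L(u,c)\ge\theta|v|-1/\theta\qquad\text{whenever }|u-v'|\le\theta|v|.$$

Choose $Q$ for this $\theta$. Then $|v|\le\theta^{-2}(1+\max_Z\tilde L)$, and $\eta=4/(\theta^2\Lambda)$ works.

*Part (b).* Apply the argument to the scalar polynomials $P_1$ and $P_2$ separately, with $Q=10$ and $\theta=1/2$. In the central cell the polynomial has the sign of its dominant term and modulus at least $|v|/2$. In case (i) it has the same sign at a point of class 1 and at a point of class 2. In case (ii) it is positive at a point of class 3. Either way, at some point a score of the correct class is at most $-|v|/2$ or a score of a wrong class is at least $|v|/2$. There $\tilde L\ge|v|/(2B)-1$. Adding the resulting bounds for $P_1$ and $P_2$ gives $\eta=8B/\Lambda$. ■

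Part (b) is a quantitative relative of the logarithmic degree bound for intersections of two majorities (Sherstov, 2013). Part (a) shows that the same obstruction affects every non-relative loss.

With many classes there is a second obstacle, based on the alternation argument of Minsky and Papert (1969).

**Lemma 6** *Let $L$ be absolute, $d\ge5$, and $\Lambda\ge4d^2$. There is a $(d-4,\,32Bd^3/\Lambda)$-obstacle with $O(d^3)$ points and margin $\Omega(\Lambda^{-2}d^{-3})$.*

**Proof** Let $D=d-4$, and let $n$ be the largest even number not exceeding $d-2$. The set $Z\subset\mathbb R^3$ consists of $0$, of $z^*=(1,0,0)$, and of the points

$$(t,j,j^2),\qquad t=\pm\frac{i\Lambda}{4D^2}\ \ (1\le i\le4D^2),\qquad j=-n,\dots,d-2.$$

Put $s_1=1$ and $s_2=2t$. Each of the $d-2$ odd integers $h$ in the range of $j$ receives its own class, with the score $4\Lambda(1-2(j-h)^2)$. This score is affine in $(j,j^2)$. Points with odd $j$ belong to the corresponding class. Points with even $j$ belong to class 1 if $t\le0$ and to class 2 otherwise.

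Put $\Delta=B(1+\max_Z\tilde L)$. Since $L$ is absolute, $(-1)^jP_1(t,j,j^2)\ge-\Delta$ for all negative grid values $t$. The degree in $j$ is at most $2D<2n$, so

$$\sum_{j=-n}^n\binom{2n}{n+j}(-1)^jP_1(t,j,j^2)=0.$$

The central binomial coefficient is the largest. Hence $q(t)=P_1(t,0,0)$ satisfies $|q(t)|\le2n\Delta$ at these grid values.

Let $M=\max_{[-\Lambda,0]}|q|$. Markov's inequality for polynomials gives $|q'|\le2D^2M/\Lambda$ on this interval. It follows that $M\le2n\Delta+M/2$. Iterating Markov's inequality in the Taylor expansion at zero yields

$$|q(1)-q(0)|\le M\big(e^{2D^2/\Lambda}-1\big)\le16d^3\Delta/\Lambda.$$

The same argument with the positive grid values applies to $P_2$. ■

### 3.2 Dot-product Kernels

Fix an obstacle $Z$, a sample size $\ell$, and small numbers $\varepsilon,\rho>0$. Let $\mu$ put mass $1-2\varepsilon$ on $0$, mass $\varepsilon$ on $z^*$, and mass $\varepsilon$ uniformly on the rest of $Z$.

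To generate an example, draw independently a *type* $z\sim\mu$, a *group* $j$ uniformly from $\{1,\dots,\ell\}$, and a *tag* $h$ uniformly from $\{1,\dots,100\ell^2\}$. Set

$$x=\tfrac12\xi_0+\rho z+\tfrac12\xi_j+\sqrt{\tfrac12-\rho^2|z|^2}\;\zeta_h,\qquad y=y(z). \tag{5}$$

The vectors $\xi_0,\xi_j,\zeta_h$ are orthonormal and orthogonal to $Z$. If $Z$ has margin $\gamma_0$, this problem has margin $\rho\gamma_0$: the score $\langle a,z\rangle+a_0$ corresponds to the weight vector $a+2\rho a_0\xi_0$.

The tags add a diagonal term to the kernel matrix, an effect familiar from high-dimensional data (El Karoui, 2010). This term makes memorizing the sample cheaper than using high degrees in $z$. The groups mislead kernels so narrow that the machine copies its nearest neighbor.

**Theorem 7** *There is a universal constant $\beta$ such that the following holds with $\varepsilon=B^{-\beta}$. Let $Z$ be a $(D,\eta)$-obstacle, and suppose that*

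$$\eta|Z|\le\varepsilon^2,\qquad\rho\le\varepsilon,\qquad\rho^2\log\ell\le\varepsilon,\qquad(|Z|/\varepsilon)^3\le\ell\le(2\rho)^{-D}.$$

*Then, with probability at least $3/4$ over a sample of size $\ell$ from (5), every SVM solution scores some wrong class strictly above the correct class on a set of probability at least $\varepsilon/10$. This holds simultaneously for all $C>0$ and all dot-product kernels, with offset and, if $\kappa\ne0$, without offset.*

**Proof** We write $a\lesssim a'$ if $a\le B^{O(1)}a'$ with a universal exponent that does not depend on $\beta$. The constant $\beta$ is chosen larger than a suitable multiple of all these exponents.

*The sample.* Call an example *single* if no other example has its group. Let $I$ be the set of examples whose group contains only examples of type $0$. With probability at least $3/4$:

- all tags are distinct;
- at most $40\varepsilon\ell$ examples lie outside $I$;
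- every type $z$ has at least $\mu(z)\ell/5$ single examples;
- at least $\ell/5$ groups are unused.

The first event fails with probability at most $1/200$. The second fails with probability at most $1/10$, because the expected count is at most $4\varepsilon\ell$. The remaining counts have expectations at least $\mu(z)\ell/e$ and $\ell/3$, and replacing one example changes them by at most two. The bounded differences inequality, together with $\mu(z)\ge\varepsilon/|Z|$, shows that they are too small with probability at most $(|Z|+1)e^{-|Z|/(72\varepsilon)}$. We fix a sample with all four properties. The rest of the proof is deterministic.

*The kernel matrix.* Put

$$\lambda=\kappa(\tfrac14),\qquad\tau=\kappa(\tfrac12),\qquad r=\kappa(1)-\tau,\qquad\omega=\min\{C,1/r\},$$

with $\omega=C$ if $r=0$. Convexity of $\kappa$ on $[0,1]$ gives $\tau-\lambda\le r/2$. Between points with different groups and tags, the kernel equals

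$$k_0(z,z')=\kappa\big(\tfrac14+\rho^2\langle z,z'\rangle\big)=\lambda+\sum_{n\ge1}c_n\rho^{2n}\langle z,z'\rangle^n,$$

where $c_n\ge0$ and $\sum_{n\ge1}c_n4^{-n}=\tau-\lambda$.

Write the kernel matrix as $K_0+K_1$, where $K_0$ is the matrix of $k_0$. Then $K_1$ is block diagonal, with one block per group. Each block is a sum of two matrices. The first belongs to the kernel $\kappa(\frac12+\rho^2\langle z,z'\rangle)-k_0(z,z')$, whose Taylor coefficients are non-negative. The second is diagonal with entries $\kappa(1)-\kappa(\frac12+\rho^2|z_i|^2)\ge r/2$. Hence

$$K_0\succeq\lambda\mathbf 1\mathbf 1^{\mathsf T},\qquad K_1\succeq\tfrac r2\,\mathrm{Id},\qquad(K_1)_{ii}\le2r. \tag{6}$$

Let $f$ be a solution, let $J=J(f)$, and put $F(z)=b+\sum_i\alpha_ik_0(z_i,z)$. On the sample, $f(x_i)=F(z_i)+(K_1\alpha)_i$. At a test point of type $z$ with unused group and tag, $f=F(z)$.

*Basic estimates.* By (6), the values $u+e_i$ at the points $x_i$ can be realized with squared norm at most $|u|^2/\lambda+(2/r)\sum_i|e_i|^2$. The first term is absent if there is an offset. Let $u\in\{0,v_1\}$. Each example can either keep the value $u$ and pay its loss, or be moved to $v_{y_i}$. The cheaper choice costs $\lesssim\omega$. For $u=v_1$, examples of class 1 cost nothing. Thus

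$$J\lesssim\ell\omega,\qquad J\lesssim\varepsilon\ell\omega+1/\lambda, \tag{7}$$

again without the term $1/\lambda$ if there is an offset. It follows that

$$\sum_i|\alpha_i|^2\lesssim\ell\omega^2,\qquad\sum_i|\alpha_i|\lesssim\ell\omega. \tag{8}$$

For $\omega=1/r$ this uses $K_1\succeq\frac r2\mathrm{Id}$. For $\omega=C$ it uses property 4 of Definition 1.

For a single example, (6) gives

$$CL(f(x_i),y_i)+\tfrac12(K_1)_{ii}|\alpha_i|^2\ge\tfrac\omega4\tilde L(F(z_i),y_i). \tag{9}$$

The left sides sum to at most $J$. Therefore

$$\tilde L(F(z),y(z))\le\frac{20J}{\mu(z)\ell\omega}\qquad\text{for all }z\in Z. \tag{10}$$

We distinguish three cases.

*Case 1: there is an offset, or $\lambda\ell\omega\ge\varepsilon^{-1/4}$.* By (7) and (10), $\tilde L(F(0),1)\lesssim\varepsilon^{1/4}$. By (3), this forces

$$F_1(0)-F_2(0)>\frac1{2B}. \tag{11}$$

Let $P$ be the part of $F$ of degree at most $D$. The remainder is the expansion with coefficients $\alpha_i$ in the kernel $\sum_{n>D}c_n\rho^{2n}\langle z,z'\rangle^n$. Its squared norm for that kernel is at most $2J$, and the diagonal of that kernel is at most $(2\rho)^{2D+2}r$. Since $r\omega\le1$, the Cauchy–Schwarz inequality gives

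$$|F(z)-P(z)|\le\sqrt{2Jr}\,(2\rho)^{D+1}\lesssim\sqrt\ell\,(2\rho)^{D+1}\lesssim\varepsilon.$$

By (10), the first bound in (7), and (3), we have $\tilde L(P(z),y(z))\lesssim|Z|/\varepsilon$ on $Z$. The obstacle property now shows that $F_1-F_2$ changes by $\lesssim\eta|Z|/\varepsilon+\varepsilon\le2\varepsilon$ between $0$ and $z^*$. With (11) we obtain $F_1(z^*)>F_2(z^*)$. All test points of type $z^*$ with unused group and tag are misclassified. They have probability at least $\varepsilon/10$.

In the other two cases there is no offset, and $\lambda>0$. Hölder's inequality for the power series $\kappa$ gives

$$\kappa(\tfrac14+\rho^2)\le\lambda^{1-s}\tau^s,\qquad s=\log_2(1+4\rho^2)\le6\rho^2. \tag{12}$$

*Case 2: $\lambda\ell\omega<\varepsilon^{-1/4}$ and $\tau\le\ell^4\lambda$.* By (12), $|k_0-\lambda|\le\lambda(\ell^{24\rho^2}-1)\lesssim\varepsilon\lambda$. Put

$$G=\sum_{i\in I}\alpha_i,\qquad E=\sum_{i\notin I}\alpha_i,\qquad u=F(0)=\lambda(G+E).$$

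By (8), we have $|E|\lesssim\sqrt\varepsilon\,\ell\omega$ and $|F(z^*)-u|\lesssim\varepsilon\lambda\ell\omega$.

For $i\in I$ the label is 1 and $f(x_i)=u+(K_1\alpha)_i$. The matrix $K_1$ is positive semi-definite and does not couple $I$ to its complement. Summing the second inequality in (1) over $I$ therefore gives $(G_c-G_{c'})(u_c-u_{c'})\le0$ for $c,c'\ne1$. Since $u=\lambda(G+E)$, this implies $\operatorname{osc}(G)\le2|E|$.

We claim that $|G|\gtrsim\varepsilon^{1/4}\ell\omega$. If $|u|\ge1/(4B)$, this follows from $|G+E|\ge1/(4B\lambda)$ and the bound on $E$. Otherwise, sum the first inequality in (1) over $I$ and apply (9) and (3) to the single examples of type $0$:

$$\langle G,v_1-u\rangle\ge\sum_{i\in I}\Big(CL(f(x_i),1)+\langle\alpha_i,(K_1\alpha)_i\rangle\Big)\gtrsim\ell\omega.$$

As $|v_1-u|\le2B$, the claim follows.

Now (2) gives $u_1-u_2\ge\lambda(|G|_\infty-6|E|)\gtrsim\varepsilon^{1/4}\lambda\ell\omega$. Hence $F_1(z^*)>F_2(z^*)$, and we conclude as in Case 1.

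*Case 3: $\tau>\ell^4\lambda$.* Here $\tau\le r$ and $\kappa(1)\le2r$, and (12) gives $|k_0|\le\tau/\ell^2$. Let $i$ be a single example of type $z^*$. By (8),

$$f(x_i)=\kappa(1)\alpha_i+w\qquad\text{with}\quad|w|\lesssim\tau\omega/\ell\le1/\ell.$$

The second inequality in (1) yields $\operatorname{osc}(\alpha_i)\le2|w|/\kappa(1)\lesssim\omega/\ell$.

If $|f(x_i)|\le1/(2B)$, then the loss of this example is at least $1/B$, and the first inequality in (1) gives $|\alpha_i|\gtrsim C$. Otherwise $\kappa(1)|\alpha_i|\ge1/(4B)$, which gives $|\alpha_i|\gtrsim1/r$. In both cases (2) shows that $\alpha_{i,2}-\alpha_{i,1}\gtrsim\omega$.

At a test point of type $0$ with the group of $i$ and an unused tag,

$$f=\tau\alpha_i+\lambda\sum_{i'\ne i}\alpha_{i'}.$$

The second term has norm $\lesssim\tau\omega/\ell^3$. So $f_2>f_1$, although the label is 1. There are at least $\varepsilon\ell/5$ such groups, and these test points have probability at least $\varepsilon/10$. ■

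The exceptional event does not depend on the hyperparameters. The theorem therefore covers cross-validation, learned mixtures of dot-product kernels, and even tuning on the test distribution.

### 3.3 General Kernels

A kernel that prefers certain directions does no better, because the problem can be rotated.

**Theorem 8** *Under the assumptions of Theorem 7, fix an admissible kernel $k$ and $C>0$. There is a rotated copy of problem (5) on which, with probability at least $3/4$, every solution has classification error at least $\varepsilon/10$.*

**Proof** The problem has finite support, which we place in the first finitely many coordinates. For large $N$, let $U$ be Haar distributed on $SO(N)$. For unit vectors $x,x'\in\mathbb R^N$ we have $\mathbb E\,k(Ux,Ux')=\kappa_N(\langle x,x'\rangle)$ for some function $\kappa_N$. These functions are uniformly bounded and equicontinuous, so a subsequence converges uniformly. By Schoenberg's theorem the limit $\kappa$ defines a dot-product kernel. It satisfies $\kappa(1)\ge\inf_xk(x,x)$.

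We use concentration of measure on $SO(N)$ (Gromov and Milman, 1983). It states that if functions on $SO(N)$ are uniformly bounded and share a modulus of continuity for the Hilbert–Schmidt distance, then their deviations from their means tend to zero in probability. Hence, along the subsequence, there are rotations $U_N$ with $k(U_Nx,U_Nx')\to\kappa(\langle x,x'\rangle)$ for all $x,x'$ in the support.

Fix a sample with the four properties from the preceding proof. Let $(\alpha^N,b^N)$ be any solution for its image under $U_N$. Comparison with $f=0$ bounds the training losses, so the $\alpha^N$ are bounded by property 4. The $b^N$ are bounded because every class occurs and $\bigcap_y\mathcal K_y=\{0\}$.

The objective is continuous in $(\alpha,b)$ and in the kernel matrix. Every limit point is therefore a solution for $\kappa$. Its errors from Theorem 7 are strict inequalities at finitely many points, so they persist for large $N$. Since there are only finitely many samples, one $N$ serves for all of them. ■

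## 4. Sample Complexity of the Machines

### 4.1 Upper Bounds

The upper bounds use known tools. The construction in part (b) adapts Newman's (1964) rational approximation in the manner of Beigel et al. (1995), Klivans and Servedio (2008), and Beygelzimer et al. (2019).

**Lemma 9** *Let $\gamma\le1/2$.*

*(a) With a relative loss and the linear kernel, $B^{O(1)}\delta^{-2}\gamma^{-2}$ examples give expected error at most $\delta$.*

*(b) With any large-margin loss and the kernel $\exp(-\|x-x'\|^2/2)$, the same is achieved with $\delta^{-2}\exp(A\log^2(1/\gamma))$ examples, where $A$ depends only on $B$.*

**Proof** Suppose that some $f^*$ without offset has norm at most $R\ge1$ and zero loss almost surely. Take $C=BR^2$. Every $f$ with $J(f)\le J(f^*)$ has norm at most $R$ and all training losses below $1/B$. Hence $f_{y_i}(x_i)-f_c(x_i)>1/B$ for all $i$ and $c\ne y_i$.

Bound the error by the sum, over pairs $(y,c)$, of the ramp loss of width $1/B$ of $f_y-f_c$ on class $y$. These terms vanish on the sample. Clipping the offset of $f_y-f_c$ to $[-3R,3R]$ does not change them. Symmetrization and contraction (Bartlett and Mendelson, 2002) then give expected error $O(d^2BR/\sqrt\ell)$. It remains to construct $f^*$.

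(a) Center the scores $\langle w_c,x\rangle$ and multiply them by $B/\gamma$. All relative margins are then at least those of $v_y$, so the loss vanishes.

(b) Let $m=\lceil\log_2(2/\gamma)\rceil$, and let $n$ be the least integer with $2d\,9^{-n}\le1/B$. Put

$$q(t)=\prod_{i=0}^m(t+2^{-i})^{2n},\qquad\sigma(t)=\frac{q(t)}{q(t)+q(-t)}\in[0,1].$$

For $t\in[2^{-m},1]$ there is an $i$ with $2^{-i}\le t\le2^{1-i}$. This gives $q(-t)\le9^{-n}q(t)$. With $t_{cc'}=\langle w_c-w_{c'},x\rangle/2$, define

$$W=\prod_{c<c'}\big(q(t_{cc'})+q(-t_{cc'})\big),\qquad p_c=W\prod_{c'\ne c}\sigma(t_{cc'}).$$

Each $p_c$ is a polynomial in the $t_{cc'}$ of degree at most $M=n(m+1)d^2$, and its absolute coefficients sum to at most $4^M$. We also have $W\ge2^{-mM}$. On class $y$, the vector $p/W$ lies within $2d\,9^{-n}\le1/B$ of $e_y$. Centering $p$ and multiplying by $B2^{mM}$ therefore gives zero loss, by property 3.

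On $X$ the kernel equals $e^{-1}\sum_j\langle x,x'\rangle^j/j!$. A product of $j$ linear forms of norm at most one thus has norm at most $\sqrt{e\,j!}$. Hence $R=\exp(O(m^2))$, with a constant depending only on $B$. ■

### 4.2 The Dichotomy

Let $\delta_0=B^{-\beta}/20$, with $\beta$ from Theorem 7.

**Theorem 10** *Fix $d\ge3$, a machine with a large-margin loss, with or without offset, and $0<\delta\le\delta_0$. As $\gamma\to0$,*

$$n(\gamma,\delta)=\begin{cases}\Theta(\gamma^{-2})&\text{if the loss is relative,}\\ \gamma^{-\Theta(\log(1/\gamma))}&\text{otherwise.}\end{cases}$$

**Proof** Lemma 9 gives both upper bounds, and (4) gives the lower bound for relative losses.

For a non-relative loss, take the obstacle of Lemma 5(a) with

$$\Lambda=\gamma^{-1/5},\qquad D=\Big\lfloor\frac{\log(1/\gamma)}{5\log A}\Big\rfloor,$$

and put $\rho=\gamma^{1/2}$. The obstacle has margin at least $\gamma^{2/5}$, so problem (5) has margin at least $\gamma$. Moreover, $|Z|$ is polylogarithmic in $1/\gamma$, and $\eta=O(\gamma^{1/5})$.

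For small $\gamma$, the assumptions of Theorem 7 therefore hold whenever

$$1/\gamma\le\ell\le(2\rho)^{-D}=\exp\big(\Omega(\log^2(1/\gamma))\big).$$

For each such $\ell$, each admissible kernel, and each $C$, Theorem 8 provides a problem with expected error at least $3\varepsilon/40>\delta_0$. Smaller sample sizes are excluded by (4). ■

There is no intermediate case. For example, replace the relative margins in the WW loss by $\vartheta u_y-u_c$ under the sum-to-zero constraint. Every fixed $\vartheta\in[0,1)$ gives super-polynomial sample complexity, however close it is to one.

### 4.3 Many Classes

**Theorem 11** *There is a universal constant $c_0>0$ such that every machine with an absolute loss and $B\le\gamma^{-c_0}$ satisfies*

$$n(\gamma,\delta)\ge\gamma^{-c_0(d+\log(1/\gamma))}\qquad\text{for }\delta\le\delta_0.$$

*For OVA and LLW with offset, the bound holds for all $\delta\le1/8$.*

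**Proof** Repeat the preceding proof with $\Lambda=\gamma^{-1/5}$ and $\rho=\gamma^{1/2}$. Use whichever of Lemma 5(b) and Lemma 6 gives the larger degree, so that $D=\Omega(d+\log(1/\gamma))$. For small $c_0$, the quantities $B$, $d$, $|Z|$, and $1/\varepsilon$ are all at most $\gamma^{-1/100}$. The obstacle then has margin at least $\gamma^{1/2}$, and Theorem 7 applies for $1/\gamma\le\ell\le(2\rho)^{-D}$. This proves the first claim.

For the second claim we modify (5). Use $100\ell^2$ groups, and put $\mu(z^*)=1/6$ and $\mu(0)=5/6-\varepsilon$. With probability at least $0.9$, all groups and tags in the sample are distinct, and every type frequency is within a factor $1\pm0.01$ of $\mu$. Then $K_1$ is diagonal, with entries between $(1-2\rho^2)r'$ and $r'$, where $r'=\kappa(1)-\lambda$. Only (11) needs a new argument.

Let $(g,a)=(2,1)$ for OVA and $(g,a)=(d,\frac12)$ for LLW. Put $v=(g-1,-1,\dots,-1)$. Then $L(v,1)=0$, and for $y\ne1$ and $0\le s\le2g$,

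$$L(u,1)\ge a[g-u_1+u_2]_+,\qquad L\big(v+\tfrac s2(e_y-e_1),\,y\big)=a(2g-s).$$

For LLW the inequality follows from $L(u,1)\ge(1+u_2)+\frac12\sum_{c\ge3}(1+u_c)$.

Define $H(t)=\min_{0\le s\le t}\{Ca(t-s)+s^2/(4r')\}$, and $H(t)=Cat$ if $r'=0$. For $\vartheta\ge1$ we have $H(\vartheta t)\le\vartheta^2H(t)$. Using the offset $v$ and correcting the examples outside class 1 individually gives

$$J\le0.18\,\ell H(2g)\le0.8\,\ell H(0.95g).$$

If $F_1(0)-F_2(0)\le0.05g$, the examples of type $0$ alone would contribute at least $0.82\,\ell H(0.95g)$. This is impossible, so (11) holds.

The rest of Case 1 and the proof of Theorem 8 apply unchanged. The expected error is at least $0.9\cdot0.98/6>1/8$. ■

### 4.4 Discussion

Take $\gamma=d^{-2/c_0}$. Then WW and CS reach any inverse polynomial error from polynomially many examples in $d$. Every absolute margin machine in Table 1 needs $\exp(\Omega(d\log d))$ examples to reach the inverse polynomial error $\delta_0$. OVA and LLW with offset need that many even for error $1/8$.

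Fisher consistency plays no role in the dichotomy. The inconsistent CS loss is efficient, and the consistent LLW loss is not. The two properties are compatible: the adversarial loss of Fathony et al. (2016) is Fisher consistent and relative. The choice between sum and maximum aggregation does not affect the dichotomy either.

Our bounds are worst-case and dimension-free, like the margin bounds they are compared to. The inputs in (5) have at most $d+2$ non-zero coordinates, but their ambient dimension is of order $\ell^2$. In Theorem 8 the dimension also depends on the kernel and on $C$. We do not prove a lower bound for inputs of small fixed dimension. We also do not treat losses that never vanish, such as the logistic loss.

## 5. Conclusion

Doğan et al. (2016) recommended relative margin machines on empirical grounds. Our results give this recommendation a theoretical basis. Under the sum-to-zero constraint, a large-margin loss learns linearly separable problems from polynomially many examples if and only if it is a non-increasing function of the relative margins. For all other such losses, and for one-vs-all, no admissible kernel and no regularization parameter restores this guarantee. For absolute margins the cost is exponential in the number of classes. A multi-class loss should therefore be checked for this monotonicity as well as for Fisher consistency.
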